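# On Duplicate Pruning in Conflict-Based Search: A Repair and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-Based Search (CBS) need not halt on an unsolvable multi-agent pathfinding (MAPF) instance. Walker and Sturtevant proposed temporally-relative duplicate pruning (TRDP) as a remedy, and stated that CBS+TRDP is optimal and complete for classic MAPF and for rational action durations. We show that the statement is false as printed, and we give a short proof of a corrected version. For classic MAPF, the correction only fixes how the published description is read. For rational durations, duplicates and their constraints must be redefined, and we do so by comparing positions along edges at common instants. The proof covers every finite graph, arbitrary agent shapes, and both makespan and flowtime. It assumes an exact low-level search and sound conflict splits.

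## 1 Introduction

In multi-agent pathfinding (Stern et al. 2019), several agents must travel through a graph to their goals without colliding. CBS (Sharon et al. 2015) plans for each agent separately and branches on collisions. It finds an optimal solution of a solvable classic instance, but on an unsolvable one it can postpone the same collision forever.

Walker and Sturtevant (2024) add a second kind of branching, used when all agents return together to an earlier situation. Their main result (Theorem 7) says that the resulting algorithm, CBS+TRDP, is optimal and complete for classic MAPF and for MAPF$_Q$, the variant with rational durations.

That theorem cannot be proved exactly as printed. Section 7 gives a solvable two-agent MAPF$_Q$ instance on which the published algorithm never returns a solution. We prove the full conclusion, in both settings, for the algorithm specified in Section 5. In classic MAPF this is the published high-level search under three conventions, each of which excludes a reading that fails. In MAPF$_Q$ it uses a corrected duplicate test and constraint. In both settings we require an exact low level and sound conflict splits.

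The proof is short because we observe all agents on one clock. A duplicate is then just two times with equal configurations. An optimal solution has no duplicate, since the time between the two can be cut out. The search tree is finite, since the pigeonhole principle leaves finitely many reasons to split and no branch uses a reason twice. The asynchronous joint states, time normalization, constraint windows and over-constrained nodes of the original argument are not needed.

## 2 Problem Definition

An instance has a finite directed graph $G=(V,E)$ and $k$ agents, each with a start and a goal vertex. Edge $e$ has a positive rational duration $w(e)$, and waits are self-loops. We rescale time so that all durations are integers. This is MAPF$_Q$. *Classic* MAPF has unit durations and a wait at every vertex.

A *path* $\pi$ is a walk from an agent's start to its goal, executed from time $0$. Its duration is $T(\pi)$, and its *states* are the pairs $(v,t)$ at which its edges begin and end. For real $t\ge0$, the *position* $\pi(t)$ is

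- the vertex $v$, if $(v,t)$ is a state of $\pi$;
- the pair $(e,x)$, if the agent is $x$ time units into edge $e$, with $0<x<w(e)$;
- the goal vertex, if $t\ge T(\pi)$.

A *solution* $\Pi=(\pi_1,\dots,\pi_k)$ has one path per agent. Its *configuration* at time $t$ is $\Pi(t)=(\pi_1(t),\dots,\pi_k(t))$. Its *cost* is either the makespan $M(\Pi)=\max_iT(\pi_i)$ or the flowtime $\sum_iT(\pi_i)$.

For each pair of agents, a fixed set of pairs of positions is forbidden. A *conflict* is a real time at which two agents occupy a forbidden pair. This covers overlapping shapes, with any fixed motion along each edge. In classic MAPF, the forbidden pairs are equal vertices and midpoints of opposite edges. A solution is *feasible* if it has no conflict, and *optimal* if it is feasible and of least cost.

## 3 Background and Motivation

An algorithm is *complete* if it always halts, returning a feasible solution when there is one and reporting failure otherwise.

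The closest work is that of Walker and Sturtevant (2024). The $k$-way split, the removal of loops and the finiteness of time-shifted states are their ideas. Their proof has two gaps. The claim that a duplicate makes a solution sub-optimal (their Corollary 4) fails for their definition. Also, finiteness of the set of time-shifted states (their Lemma 6) does not by itself bound the search tree.

Yehoshua, Felner, and Stern (2026) have already reported that TRDP does not always terminate. Their counterexample is in an appendix that we have not seen, and it may overlap with our Example 3. They obtain completeness for classic MAPF with a different algorithm, CBS\*, which merges agents, restarts, and calls a complete joint solver.

Our other ingredients also have precedents. Following an optimal solution down the tree, and counting the constraints within a bounded time, are standard for CBS (Sharon et al. 2015). Sound splits were formalized by Atzmon et al. (2018) and Andreychuk et al. (2019); see also Combrink, Roselli, and Fabian (2025). The need to account for actions in progress when detecting duplicates is known in temporal planning (Coles and Coles 2016) and in coupled MAPF search (Ren, Rathinam, and Choset 2021; Liu et al. 2026). Forbidding repeated states on demand is used in model checking (Eén and Sörensson 2003). No result from these papers is needed in our proof.

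## 4 Mechanics of Duplicate Detection

In the published definition, a *joint state* selects one state from each path, such that the closed time intervals of the actions leading to these states pairwise intersect. A later joint state is a duplicate if it has the same vertices and all its times are shifted by the same amount. Waits at the goal count as actions. This test does not compare the edges by which the agents arrive. We use the following one.

**Definition 1.** A *temporally-relative duplicate* (TRD) of a solution $\Pi$ is a pair of integers $(t,t')$ with
$$0\le t<t'\le M(\Pi)\qquad\text{and}\qquad \Pi(t)=\Pi(t').$$

In classic MAPF, positions at integer times are vertices, so a TRD is a repeated tuple of vertices. In MAPF$_Q$, an agent between vertices must be equally far along the same edge at both times.

## 5 Duplicate Pruning in CBS

### 5.1 CBS

CBS searches a conflict tree (CT). Each node $N$ holds a set of *constraints*, each a condition on one agent's path, and a solution $N.\Pi$. Every path of $N.\Pi$ has least duration among those satisfying its agent's constraints. The cost of $N$ is the cost of $N.\Pi$.

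We allow any *sound* conflict rule. Given a solution with a conflict, such a rule returns finitely many constraints with two properties:

- **(S1)** The given solution violates each of them.
- **(S2)** Every feasible solution satisfies at least one of them.

For example, if agents $i$ and $j$ conflict at time $\tau$ in positions $p$ and $q$, the rule may return $\pi_i(\tau)\ne p$ and $\pi_j(\tau)\ne q$. In classic MAPF these are the usual vertex and edge constraints. We assume that conflicts and constraints can be tested, and that each constraint depends only on positions during a bounded time interval.

The low level must be *exact*: it returns a least-duration path satisfying the constraints, or reports that none exists. This is a finite task. If the constraints concern only times up to $L$, then everything after a path's first state at time at least $L$ can be replaced by a shortest walk to the goal. So it suffices to examine paths of duration at most $L+|V|\max_e w(e)$.

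### 5.2 CBS+TRDP

**Algorithm 1: CBS+TRDP, corrected**

```
 1  Plan the root with no constraints; on failure return "No solution"
 2  OPEN ← {root}
 3  while OPEN is not empty:
 4      remove a node N of least cost from OPEN
 5      if N.Π has a TRD:
 6          let (t,t') be its TRD with least t'
 7          C ← { "π_i(t) ≠ π_i(t')" : i = 1,...,k }
 8      else if N.Π has a conflict:
 9          C ← the constraints returned by the conflict rule
10      else return N.Π
11      for each c in C:
12          copy N, add c, and replan the agent that c concerns
13          if a path is found, insert this child into OPEN
14  return "No solution"
```

In classic MAPF, line 7 produces the published TRD constraints, with window $[t,t]$ and offset $t'-t$. Algorithm 1 is then the published high-level search under three conventions:

1. The states in a joint state have a common time, as in Figure 3 of Walker and Sturtevant.
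2. Windows are closed, as in their Algorithm 3. Their text and their Algorithm 2 use half-open windows.
3. The duplicate that ends first is chosen. They leave this choice open.

## 6 Theoretical Analysis

We show in turn that optimal solutions have no TRD, that splitting never loses them, and that the CT is finite.

**Lemma 2.** *An optimal solution has no TRD.*

*Proof.* Let a feasible solution have a TRD $(t,t')$. Let each agent follow its path until time $t$ and then continue as it did from time $t'$. Its positions at these times agree, so this is again a path. A duration $T$ becomes $T-(t'-t)$ if $T\ge t'$, and $\min(T,t)$ otherwise. Hence no duration grows and the largest one shrinks, so the cost drops. Every configuration of the new solution occurs in the old one, so the new solution is feasible. ∎

**Lemma 3.** *Let an optimal solution $\Pi^*$ satisfy the constraints of a node $N$. Then $N$ costs at most as much as $\Pi^*$. If $N$ is split, then $\Pi^*$ satisfies the constraints of one of its children.*

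*Proof.* Each path of $N.\Pi$ is shortest under its constraints, so it is no longer than the corresponding path of $\Pi^*$. This gives the cost bound, and also $M(N.\Pi)\le M(\Pi^*)$.

In a conflict split, $\Pi^*$ satisfies a new constraint by (S2). In a split on $(t,t')$ we have $t'\le M(\Pi^*)$, so Lemma 2 gives $\Pi^*(t)\ne\Pi^*(t')$, and again $\Pi^*$ satisfies a new constraint. The corresponding child is generated, because $\Pi^*$ supplies a path for the replanned agent. ∎

**Lemma 4.** *The CT is finite.*

*Proof.* Label each split node $N$ with the pair $(t,t')$ chosen on line 6, or with the solution $N.\Pi$ if it has no TRD. Every node below $N$ satisfies one of the constraints of this split. So it cannot have the same TRD in the first case, and by (S1) it cannot have the same solution in the second. Thus no label repeats along a branch.

At integer times there are at most $H=\big(|V|+\sum_e(w(e)-1)\big)^k$ possible configurations. Any solution therefore has equal configurations at two of the times $0,\dots,H$. So every label is a pair with $t'\le H$ or a solution of makespan less than $H$. There are finitely many of these. The CT has bounded depth and finite branching, so it is finite. ∎

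**Theorem 5.** *With an exact low level and a sound conflict rule, Algorithm 1 is optimal and complete for classic MAPF and MAPF$_Q$, under makespan or flowtime.*

*Proof.* The algorithm halts by Lemma 4. It returns only feasible solutions, so it reports "No solution" on an unsolvable instance.

On a solvable instance, fix an optimal solution $\Pi^*$, which exists because costs are non-negative integers. It satisfies the root's empty set of constraints. By Lemma 3, whenever line 3 is reached, OPEN contains a node whose constraints $\Pi^*$ satisfies and whose cost is at most that of $\Pi^*$. So the algorithm does not stop with OPEN empty. It returns the solution of a cheapest node in OPEN, which is therefore optimal. ∎

**Remark 6 (costs other than time).** Walker and Sturtevant mention that costs may differ from durations. One further change covers positive rational edge costs, with the sum or maximum of path costs as objective and a low level that returns cheapest paths. On line 7, pick an agent $j$ of largest duration and weaken its constraint to "$\pi_j(t)\ne\pi_j(t')$ or $T(\pi_j)<t'$".

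The solution $N.\Pi$ still violates all $k$ constraints, so Lemma 4 holds with labels $(t,t',j)$. The cut in Lemma 2 raises no path cost and lowers the makespan, so an optimal solution $\Pi^*$ of least makespan has no TRD. Any solution violating all $k$ constraints has the TRD $(t,t')$, so Lemma 3 holds for this $\Pi^*$. The low level remains a finite search, using a cheapest walk after time $L$. The theorem follows as before.

## 7 Why the Corrections Are Needed

These examples play no part in the proof. The first two use only the fact that the published algorithm never returns a solution containing a duplicate in its own sense.

**Example 1 (the published test fails in MAPF$_Q$).** Two directed straight edges of length 3 cross at right angles at their midpoints. Each of the four endpoints has a wait of duration 2. Two discs of diameter $1.45$ must each traverse one of the edges at unit speed, so their departure times are even.

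If the departures differ by $d\in\{0,2\}$, then at some moment both discs are $d/2$ from the crossing. Their centers are then at distance $d/\sqrt2<1.45$, which is a conflict. If $d\ge4$, one disc is always at an endpoint, at distance $1.5$ from the other edge. So the feasible solutions are exactly those with $d\ge4$.

Take any of them. Let $\tau$ be the earlier departure time, $g$ the goal of the agent leaving then, and $s$ the start of the other agent. The solution contains
$$S=\{(g,\tau+3),(s,\tau+2)\},\qquad S'=\{(g,\tau+5),(s,\tau+4)\}.$$
The actions leading to $S$ occupy $[\tau,\tau+3]$ and $[\tau,\tau+2]$. Those leading to $S'$ are waits during $[\tau+3,\tau+5]$ and $[\tau+2,\tau+4]$. Both pairs overlap, so $S'$ duplicates $S$ in the published sense, and it occurs before the makespan.

Thus the published algorithm returns no solution on this solvable instance, whatever its windows, its choice of duplicate or its low level. The cause is that $g$ is reached by a move in $S$ and by a wait in $S'$.

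**Example 2 (staggered joint states fail in classic MAPF).** Take a path $p,q,a$ and attach two leaves $c,d$ to $a$. Agent 1 goes from $q$ to $p$, and agent 2 from $p$ to $q$.

Agents cannot pass within the path, so agent 2 must visit a leaf, and agent 1 must be in a leaf when agent 2 first reaches $a$. Each therefore needs at least five steps. Up to exchanging the leaves, the unique optimum is
$$q,a,c,a,q,p\qquad\text{and}\qquad p,q,a,d,a,q.$$
If intervals that merely touch count as overlapping, then $\{(a,3),(a,4)\}$ duplicates $\{(a,1),(a,2)\}$, and no optimal solution can be returned.

**Example 3 (other choices of duplicate or window fail in classic MAPF).** On the path $a,b,c,d$, agent 1 goes from $b$ to $d$, while agent 2 has start and goal $c$. This instance is unsolvable. Suppose line 6 chose the TRD with least $t$, breaking ties by least $t'$.

The root has no TRD and has a conflict at $c$ at time 1. Let $N_0$ be its child with constraint $\pi_1(1)\ne c$. Let $N_n$ have the further constraints $\pi_1(0)\ne\pi_1(m)$ for $1\le m\le n$. In $N_n$, agent 2 stays at $c$, and the unique shortest path for agent 1 is
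$$b,\underbrace{a,\dots,a}_{n},b,c,d.$$
The chosen TRD is $(0,n+1)$, so $N_{n+1}$ is a child of $N_n$. The CT is infinite and the search never halts.

Half-open windows fail on the same instance. The split at $N_0$ has the empty window $[0,0)$, so it forbids nothing and reproduces the same solution forever.

## 8 Conclusion

Once duplicates are defined as equal configurations and the earliest-ending one is split, optimality and completeness follow from one cut and one pigeonhole argument. This holds for classic MAPF and MAPF$_Q$, given an exact low level and sound conflict splits. The theorem as originally printed is false, so some correction is unavoidable. We make no claim about running time, irrational durations, or the particular low-level routine and bypass procedure of Walker and Sturtevant.
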